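# SVRG for quadratic functions with optimal moment and confidence bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a strongly convex quadratic function whose Hessian is the mean of a random symmetric matrix with a bounded second moment. Kahalé showed that $l$ epochs of a stochastic variance reduced gradient (SVRG) method, each with $m$ inner iterations, multiply the expected error by at most $(9\kappa/m)^l$, where $\kappa$ is the condition number. Under the same assumptions and at the same cost, we obtain the factor $(Cp\kappa/m)^l$ in $L^p$, for any prescribed $p\ge1$ and an absolute constant $C$. An accelerated variant covers shorter epochs. Lower bounds for arbitrary randomized algorithms show that both rates are optimal up to constants. This determines the cost of reaching relative precision $\epsilon$ with probability $1-\delta$. When a full gradient costs $n\le\kappa$ stochastic gradients, the cost is of order

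$$\sqrt{n\kappa}\,\log\frac1\epsilon+\Big(n^2\kappa\,\log^2\frac1\epsilon\,\log\frac1\delta\Big)^{1/3},$$

until it reaches that of deterministic methods. The usual bound for accelerated SVRG is $\sqrt{n\kappa}\log(1/(\epsilon\delta))$.

## 1 Introduction

Variance-reduced methods combine a few exact gradients with many cheap random ones. For a sum of $n$ smooth convex functions with condition number $\kappa$, SVRG (Johnson and Zhang 2013) reaches expected relative error $\epsilon$ after $O((n+\kappa)\log(1/\epsilon))$ stochastic gradients. Allen-Zhu (2018), Hannah, Liu, O'Connor and Yin (2018), and Song, Jiang and Ma (2020) lowered this count to

$$O\Big(n+\Big(\frac{n}{\log(2+n/\kappa)}+\sqrt{n\kappa}\Big)\log\frac1\epsilon\Big).\tag{1.1}$$

Corresponding lower bounds appear in Woodworth and Srebro (2016) and Hannah et al. (2018).

This paper concerns the quadratic function

$$f(\theta)=\tfrac12\theta^TH\theta-c^T\theta,\qquad\theta\in\mathbb R^d,$$

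where $H\succeq\mu I$, and $H=E(Q)$ for a random symmetric matrix $Q$ with $E(Q^2)\preceq LH$. Put $\kappa=L/\mu$ and $\Delta(\theta)=f(\theta)-\min f$. The main theorem of Kahalé (2020) concerns an algorithm called Q-SVRG. With step-size $1/L$, and after $l$ full gradients and $lm$ stochastic gradients, it maps $\theta$ to a point $\hat\theta$ with

$$E(\Delta(\hat\theta))\le\Big(\frac{9\kappa}{m}\Big)^l\Delta(\theta).\tag{1.2}$$

Both (1.1) and (1.2) control only the mean of the error. To obtain precision $\epsilon$ with probability $1-\delta$, one applies Markov's inequality, which replaces $\log(1/\epsilon)$ with $\log(1/(\epsilon\delta))$. Alternatively, a deterministic accelerated method costs $O(n\sqrt\kappa\log(1/\epsilon))$. We show that confidence can be much cheaper than either option, and we find its exact order of cost. Our results are as follows.

1. For each $p\ge1$, an algorithm that we call M-SVRG satisfies
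$$E(\Delta(\hat\theta)^p)^{1/p}\le\Big(\frac{Cp\kappa}{m}\Big)^l\Delta(\theta).$$
Its assumptions, gradient counts and order of running time are those of (1.2), and it does not need to know $\mu$. For Q-SVRG, the left-hand side can be infinite for every $p>1$.

2. When $m\le p\kappa$, an accelerated variant contracts the $L^p$ error by $e^{-\Omega(\gamma)}$ per epoch. Here $\gamma$ is the smaller of $(m/\kappa)^{1/2}$ and $(m/(p\kappa))^{1/3}$, or $\kappa^{-1/2}$ if that is larger.

3. No randomized algorithm with the same access to $H$ and $Q$ improves these rates, apart from absolute constants.

4. We deduce the optimal order of cost for precision $\epsilon$ and failure probability $\delta$. If $\kappa\ge n$, a failure probability as small as $\epsilon^{\sqrt{\kappa/n}}$ costs no more than (1.1), whereas Markov's inequality loses a factor $\sqrt{\kappa/n}$. For smaller $\delta$, the cost grows only as $\log^{1/3}(1/\delta)$.

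For instance, let $\kappa=n^2$, $\epsilon=1/n$ and $\delta=e^{-n}$. The better of the two earlier bounds is of order $n^2\log n$, and ours is of order $n^{5/3}\log^{2/3}n$. If $\kappa$ is bounded, any precision polynomial in $1/n$ is reached at cost $O(n)$ with failure probability $e^{-\sqrt n}$.

### 1.1 Other related work

Raising confidence by taking a median of independent estimates goes back to Nemirovski and Yudin (1983); see also Hsu and Sabato (2016). The closest precedent for our inner solver is the proxBoost method of Davis, Drusvyatskiy, Xiao and Zhang (2021). It combines robust Euclidean estimates along a geometric sequence of regularized problems, and multiplies the cost by $\log(1/\delta)$ and by polylogarithmic factors in $\kappa$. We use the same two ingredients. We arrange them as in recursive preconditioning (see Dereziński and Sidford 2025 and the references there), which avoids the logarithms of $\kappa$.

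Gorbunov, Danilova and Gasnikov (2020) use clipping to obtain high-probability bounds under heavy-tailed noise of bounded variance. Dereziński (2022) proves high-probability local rates for a variance-reduced Newton method, given smooth components and a Hessian estimate. We know of no earlier bound with the cube-root dependence on $\log(1/\delta)$.

Our outer acceleration follows Monteiro and Svaiter (2013) in updating the momentum with an exact gradient. Its analysis uses a Bregman term whose usefulness was noted by Carmon, Jambulapati, Jin and Sidford (2022). Their method requires unbiased proximal estimates. Ours uses an acceptance test that can be checked exactly, so that a failed epoch does no harm.

Our lower bounds make informative samples rare, an idea also used by Han, Xie and Zhang (2021), and then reduce the problem to ordinary matrix-vector complexity. Randomized lower bounds for the latter are known (Chewi, de Dios Pont, Li, Lu and Narayanan 2023; Dereziński, Epperly and Meyer 2026; Shamir 2026). We include a proof of the version that we need.

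Section 2 presents the algorithms and the results, and Section 3 gives examples. The proofs are in the appendices. Logarithms are natural, and running time counts arithmetic operations and comparisons.

## 2 The algorithms and their properties

We use the two assumptions of Kahalé (2020), with $L$ known.

**Assumption 1 (A1).** $H\succeq\mu I$ for some $\mu>0$.

**Assumption 2 (A2).** The random symmetric matrices $Q_0,Q_1,\dots$ are independent, with $E(Q_k)=H$ and $E(Q_k^2)\preceq LH$.

Since $H^2\preceq E(Q_k^2)$, we have $H\preceq LI$. A product with $H$ counts as a full gradient and takes time $t_H$. A product with $Q_k$ counts as a stochastic gradient and takes time $t_Q$. Every stochastic gradient below uses a new $Q_k$.

Write $\|x\|_A^2=x^TAx$ and $\theta^*=H^{-1}c$, so that

$$2\Delta(\theta)=\|\theta-\theta^*\|_H^2=\|f'(\theta)\|_{H^{-1}}^2.$$

For a nonnegative random variable $Z$, let $M_p(Z)=E(Z^p)^{1/p}$.

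A *basic epoch* of length $m$, started at $\theta_0$, performs the Q-SVRG recursion

$$\theta_{k+1}=\theta_k-\alpha\big(Q_k(\theta_k-\theta_0)+f'(\theta_0)\big),\qquad\alpha=\frac{2}{3L},$$

and returns $\bar\theta_m=(\theta_0+\dots+\theta_{m-1})/m$.

A median of several basic epochs is reliable in the Euclidean norm. Its error in the norm $\|\cdot\|_H$ may still be large, and evaluating that norm would require full gradients. Algorithm 1 overcomes this difficulty for the system $(H+\lambda I)x=b$. It passes the Euclidean estimate through a system with regularization $4\lambda$, which it solves by two recursive calls. Each call costs a quarter as much, so the total cost is a convergent geometric series. All medians are taken coordinate by coordinate.

**Algorithm 1. Procedure Solve$(b,\lambda,p)$**

1. If $\lambda\ge64L$, return $b/\lambda$.
2. Set $h=\lceil p\rceil$ and $s=\lfloor4\cdot10^7L/\lambda\rfloor$.
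3. Run $2h-1$ basic epochs of length $s$ from $0$, with $(H,Q_k,c,L)$ replaced by $(H+\lambda I,\,Q_k+\lambda I,\,b,\,L+\lambda)$. Let $w$ be the median of their outputs.
4. Set $b_1=b+3\lambda w$ and $x_1=\text{Solve}(b_1,4\lambda,p)$.
5. Form $2h-1$ averages, each of $s$ products $Q_kx_1$. Let $y$ be their median.
6. Set $b_2=b_1-y-4\lambda x_1$ and $x_2=\text{Solve}(b_2,4\lambda,p)$.
7. Return $x_1+x_2$.

The initial gradient in step 3 is $-b$, so Solve uses no full gradient. Fix the constants

$$C_0=5\cdot10^8,\qquad C=2C_0,\qquad c_0=C^{-1/2}.$$

We have made no attempt to optimize them.

**Algorithm 2. Procedure M-SVRG$(\theta,m,l,p)$**

1. Set $\lambda=C_0pL/m$.
2. Repeat $l$ times: $\theta\leftarrow\theta-\text{Solve}(f'(\theta),\lambda,p)$.
3. Return $\theta$.

The accelerated version requires $\mu$. Define

$$\gamma=\max\Big\{\frac1{\sqrt\kappa},\ \min\Big\{1,\ \Big(\frac m\kappa\Big)^{1/2},\ \Big(\frac m{p\kappa}\Big)^{1/3}\Big\}\Big\}.\tag{2.1}$$

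The algorithm stores a point $\theta$, its gradient $g$, the last accepted displacement $u$, the product $Hu$, and a momentum vector $v$.

**Algorithm 3. Procedure AM-SVRG$(\theta,m,l,p)$**

1. Set $\tau=c_0\gamma$, $\lambda=\mu/\tau^2$ and $q=\max(1,p\tau)$. If $l\tau<1$, return $\theta$.
2. Set $\theta\leftarrow\theta-\text{Solve}(f'(\theta),\lambda,p)$. Then set $g=f'(\theta)$ and $u=v=0$.
3. Repeat $l-2$ times:
   - Set $S=\|g\|^2/\lambda+u^THu+\lambda\|u-v\|^2$.
   - Set $b=\lambda(v-u)-g-Hu/(1+2\tau)$.
   - Set $u^+=u/(1+2\tau)+\text{Solve}(b,(1+2\tau)\lambda,q)$, and compute $Hu^+$.
   - Set $\theta^+=\theta+u^+$, $g^+=g+Hu^+$ and $v^+=(v-\tau u^+-g^+/\lambda)/(1+\tau)$.
   - If $\lambda\|u^+-v^+\|^2\le S/34$, replace $(\theta,g,u,v)$ with $(\theta^+,g^+,u^+,v^+)$. Otherwise keep the current state.
4. Return $\theta$.

### 2.1 The worst-case analysis

We start with the mean error of a basic epoch. The following bias-variance calculation, in the style of Bach and Moulines (2013) and Kahalé (2020), replaces the constant $9$ in (1.2) with $7/2$.

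**Proposition 2.1.** *Under A1 and A2, for every $m\ge1$,*

$$E(\Delta(\bar\theta_m))\le\frac{7\kappa}{2m}\Delta(\theta_0).$$

The next two theorems are our main upper bounds. In both, $\theta\in\mathbb R^d$, the integers $l,m\ge1$ and the real number $p\ge1$ are arbitrary.

**Theorem 2.1.** *Under A1 and A2, M-SVRG uses $l$ full gradients and at most $lm$ stochastic gradients. Its output $\hat\theta$ satisfies*

$$M_p(\Delta(\hat\theta))\le\Big(\frac{Cp\kappa}{m}\Big)^l\Delta(\theta).$$

**Theorem 2.2.** *Under A1 and A2, AM-SVRG uses at most $l$ full gradients and at most $lm$ stochastic gradients. Its output $\hat\theta$ satisfies*

$$M_p(\Delta(\hat\theta))\le3e^{-c_0\gamma l/4}\Delta(\theta).$$

Medians can be computed in linear time, so both algorithms run in $O(l(t_H+md+mt_Q))$ time.

For $m\le p\kappa$, the rate (2.1) has three regimes:

| Range of $p$ | $\gamma$ |
|---|---|
| $p\le\sqrt{\kappa/m}$ | $\sqrt{m/\kappa}$ |
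| $\sqrt{\kappa/m}\le p\le m\sqrt\kappa$ | $(m/(p\kappa))^{1/3}$ |
| $p\ge m\sqrt\kappa$ | $1/\sqrt\kappa$ |

The first is the rate of accelerated SVRG in expectation, which therefore persists up to moments of order $\sqrt{\kappa/m}$. The last is the deterministic accelerated rate.

To state the lower bound, we define an *$(l,m)$-algorithm*. It knows $\mu$ and $L$, and receives $f'(0)=-c$ as its first full gradient. It may then request at most $l-1$ products with $H$ and at most $lm$ products with successive matrices $Q_k$, in any order. Each $Q_k$ is applied to one vector. The queries and the output are arbitrary measurable functions of the previous answers and of internal randomness.

**Theorem 2.3.** *Let $\kappa\ge4$ and $p\ge1$. For every $(l,m)$-algorithm, there is an instance satisfying A1 and A2, with $\Delta(0)>0$ and with identically distributed positive semidefinite $Q_k$, on which*

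$$\frac{M_p(\Delta(\hat\theta))}{\Delta(0)}\ge\begin{cases}\Big(\dfrac{p\kappa}{2200\,m}\Big)^l&\text{if }m\ge p\kappa,\\[2mm]\dfrac18e^{-52\gamma l}&\text{if }m\le p\kappa.\end{cases}$$

Suppose now that a stochastic gradient costs $1$ and a full gradient costs $n$. Let $N_{\epsilon,\delta}$ be the smallest worst-case cost of an algorithm that ensures

$$\Pr\big(\Delta(\hat\theta)\le\epsilon\Delta(0)\big)\ge1-\delta$$

on all instances satisfying A1 and A2, in all dimensions.

**Corollary 2.1.** *Let $\kappa\ge4$, let $\epsilon,\delta\in(0,1/8]$, and put $p=1+\log(1/\delta)/\log(1/\epsilon)$. If $n\ge p\kappa$, then*

$$N_{\epsilon,\delta}=\Theta\Big(n+\frac{n\log(1/\epsilon)}{1+\log(n/(p\kappa))}\Big).$$

*If $n\le p\kappa$, then*

$$N_{\epsilon,\delta}=\Theta\Big(\min\Big\{n\sqrt\kappa\log\frac1\epsilon,\ \ \sqrt{n\kappa}\log\frac1\epsilon+\Big(n^2\kappa\log^2\frac1\epsilon\,\log\frac1\delta\Big)^{1/3}\Big\}\Big).$$

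*The implied constants are absolute. One of M-SVRG and AM-SVRG, run with $m=n$, attains these bounds.*

## 3 Examples

### 3.1 Least-squares and ridge regression

Let $X$ be a nonzero $n\times d$ matrix with rows $x_i^T$, let $Y\in\mathbb R^n$, and let $\rho\ge0$. Minimizing $\|X\theta-Y\|^2/(2n)+\rho\|\theta\|^2/2$ corresponds to

$$H=\rho I+X^TX/n,\qquad c=X^TY/n.$$

A1 holds if $\rho>0$ or if $X$ has rank $d$.

We use the sampling scheme of Kahalé (2020). Put $\bar L=\operatorname{tr}(X^TX)/n$, draw $i$ with probability proportional to $\|x_i\|^2$, and set

$$Q=\rho I+\bar L\,x_ix_i^T/\|x_i\|^2.$$

Then $E(Q)=H$ and $0\preceq Q\preceq(\rho+\bar L)I$, so A2 holds with $L=\rho+\bar L$. After $O(nd)$ preprocessing, $t_Q=O(d)$ and $t_H=O(nd)$. Hence relative precision $\epsilon$ is reached with probability $1-\delta$ in $O(dN_{\epsilon,\delta})$ time.

### 3.2 Linear discriminant analysis

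The linear systems of discriminant analysis involve the pooled within-class covariance matrix, possibly plus a multiple of $I$. This matrix has the form above, where the rows of $X$ are the rescaled observations centered at their class means. Our results allow any $c$, so the same running time applies to each system.

### 3.3 A heavy-tailed example

Take $d=1$, $H=c=1$ and $Q_k=1+\xi_k$. Let the $\xi_k$ be independent, with mean $0$, variance $1$ and no finite absolute moment of order above $2$. A1 and A2 hold with $\kappa=2$.

Run one epoch of Q-SVRG from $0$, with $m\ge3$ and any step-size $\alpha\in(0,1/2]$. The output is an affine function of $\xi_{m-2}$, with coefficients independent of $\xi_{m-2}$. Its slope is $-\alpha\theta_{m-2}/m$, which is nonzero with positive probability because $E(\theta_{m-2})=1-(1-\alpha)^{m-2}>0$. Thus $M_p(\Delta(\bar\theta_m))=\infty$ for all $p>1$. No sharper analysis of Q-SVRG can therefore give Theorem 2.1.

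## Conclusion

Under A1 and A2, we have found the optimal rate of convergence of every moment of the error, and the optimal order of cost for a prescribed confidence. For long epochs, passing from the mean to the $L^p$ norm amounts to replacing $\kappa$ with $p\kappa$. For short epochs, a cube-root regime connects the randomized and deterministic accelerated rates.

These results are theoretical: the constants are very large, and we report no experiments. The order $p$ must be chosen in advance. The lower bounds concern independently sampled matrices in unrestricted dimension. They do not cover algorithms that select the components of a finite sum by index or exploit rank-one structure.

## Appendix A. Proof of Theorem 2.1

### A.1 Bounding the mean

*Proof of Proposition 2.1.* By translation, assume that $\theta_0=0$. Put $P=I-\alpha H$ and $\xi_k=(Q_k-H)\theta_k$. The $\xi_k$ are square-integrable martingale differences, and A2 gives $E\|\xi_k\|^2\le L\,E\|\theta_k\|_H^2$. By induction,

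$$\theta_k=(I-P^k)\theta^*-\alpha\sum_{i<k}P^{k-1-i}\xi_i.\tag{A.1}$$

We have $0\preceq P\preceq I$ and

$$\alpha^2\sum_{j\ge0}HP^{2j}=\alpha(2I-\alpha H)^{-1}\preceq\frac I{2L}.$$

Let $\Sigma=\sum_{k<m}E\|\theta_k\|_H^2$. The terms of (A.1) are orthogonal in mean square, so $\Sigma\le m\|\theta^*\|_H^2+\Sigma/2$. Thus $\Sigma\le2m\|\theta^*\|_H^2$.

Averaging (A.1) gives

$$\bar\theta_m-\theta^*=-\frac1m\sum_{k<m}P^k\theta^*-\frac1m\sum_{i<m}H^{-1}(I-P^{m-1-i})\xi_i.$$

The eigenvalues of $m^{-1}\sum_{k<m}P^k$ lie between $0$ and $\min(1,1/(\alpha\mu m))$. Hence

$$E\|\bar\theta_m-\theta^*\|_H^2\le\frac{\|\theta^*\|_H^2}{\alpha\mu m}+\frac{L\Sigma}{\mu m^2}\le\frac{7\kappa}{2m}\|\theta^*\|_H^2.\qquad\blacksquare$$

### A.2 Bounding the moments of a median

For a random vector or scalar $X$, write $[X]_p=E(\|X\|^{2p})^{1/(2p)}$. This quantity satisfies the triangle inequality.

**Lemma A.1.** *Let $h=\lceil p\rceil$ and $x\in\mathbb R^d$. Let $X_1,\dots,X_{2h-1}$ be independent random vectors with $E\|X_j-x\|^2\le\sigma^2$. Their coordinatewise median $X$ satisfies $[X-x]_p^2\le6\sigma^2$.*

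*Proof.* Assume that $x=0$, and denote coordinates by superscripts. For each $i$, at least $h$ of the numbers $|X_j^i|$ are at least $|X^i|$. Therefore

$$|X^i|^{2h}\le\sum_{|J|=h}\ \prod_{j\in J}|X_j^i|^2,$$

where $J$ ranges over subsets of $\{1,\dots,2h-1\}$. By independence, the right-hand side has expectation at most $(\sum_jE|X_j^i|^2)^h/h!$. Since $h!\ge(h/e)^h$,

$$M_h(|X^i|^2)\le\frac eh\sum_jE|X_j^i|^2.$$

Summing over $i$ and using Minkowski's inequality yields

$$M_p(\|X\|^2)\le M_h(\|X\|^2)\le\frac{e(2h-1)}h\sigma^2\le6\sigma^2.\qquad\blacksquare$$

### A.3 Bounding the residual

For $\lambda>0$, put $A_\lambda=H+\lambda I$ and define the norm

$$|b|_\lambda=(\lambda\,b^TA_\lambda^{-1}b)^{1/2}.$$

Diagonalizing $H$ shows that

$$\|\lambda A_\lambda^{-1}b\|\le|b|_\lambda\le\|b\|,\qquad|Hx|_\lambda\le\sqrt\lambda\,\|x\|_H\le|A_\lambda x|_\lambda.\tag{A.2}$$

**Lemma A.2.** *For all $b\in\mathbb R^d$, $\lambda>0$ and $p\ge1$, the call $x=\mathrm{Solve}(b,\lambda,p)$ uses at most $C_0pL/\lambda$ stochastic gradients, and*

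$$[A_\lambda x-b]_p\le\frac1{32}|b|_\lambda.$$

The number of matrices used by a call does not depend on $b$ or on the samples. If $b$ is a function of earlier samples, the lemma therefore applies conditionally on them. The same holds for our uses of Lemma A.1.

*Proof.* We use induction on the depth of the recursion. If $\lambda\ge64L$, no stochastic gradient is used, and

$$\|A_\lambda x-b\|=\frac{\|Hb\|}\lambda\le\frac L\lambda\sqrt{1+\frac L\lambda}\;|b|_\lambda\le\frac1{32}|b|_\lambda.$$

Now let $\lambda<64L$. Steps 3 and 5 use at most $2(2h-1)s\le6ps\le C_0pL/(2\lambda)$ stochastic gradients. The two recursive calls together use at most $2C_0pL/(4\lambda)$. This proves the count.

If $b=0$, the output is $0$. Otherwise, by homogeneity, assume that $|b|_\lambda=1$. Put $w^*=A_\lambda^{-1}b$, so that $\lambda\|w^*\|_{A_\lambda}^2=1$. We bound in turn the four errors

$$\xi=\lambda(w-w^*),\qquad r_1=A_{4\lambda}x_1-b_1,\qquad\zeta=y-Hx_1,\qquad r_2=A_{4\lambda}x_2-b_2.$$

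Note that $s\ge3.5\cdot10^7L/\lambda$.

*The error $\xi$.* We have $A_\lambda\succeq\lambda I$ and

$$E((Q_k+\lambda I)^2)\preceq LH+2\lambda H+\lambda^2I\preceq(L+\lambda)A_\lambda.$$

By Proposition 2.1, each output $w_j$ in step 3 satisfies

$$\lambda^2E\|w_j-w^*\|^2\le\lambda\,E\|w_j-w^*\|_{A_\lambda}^2\le\frac{7(L+\lambda)}{2\lambda s}.$$

Lemma A.1 and the inequality $L+\lambda\le65L$ give $[\xi]_p^2\le1365L/(\lambda s)$. Thus $[\xi]_p\le1/160$.

*The error $r_1$.* We have $b_1=A_{4\lambda}w^*+3\xi$. Since $A_{4\lambda}\preceq4A_\lambda$,

$$|A_{4\lambda}w^*|_{4\lambda}^2=4\lambda\|w^*\|_{A_{4\lambda}}^2\le16.$$

So $[\,|b_1|_{4\lambda}]_p\le4+3/160\le5$. The induction hypothesis gives $[r_1]_p\le5/32$.

*The error $\zeta$.* By (A.2),

$$2\sqrt\lambda\,\|x_1\|_H\le|b_1|_{4\lambda}+\|r_1\|,$$

and hence $[\,\|x_1\|_H]_p\le3/\sqrt\lambda$. Given the earlier samples, each average in step 5 has mean square distance at most $L\|x_1\|_H^2/s$ from $Hx_1$. Lemma A.1 gives $[\zeta]_p^2\le54L/(\lambda s)$. Thus $[\zeta]_p\le1/160$.

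*The error $r_2$.* Since $b_2=-r_1-\zeta$, the induction hypothesis and (A.2) give

$$[r_2]_p\le\frac1{32}\Big(\frac5{32}+\frac1{160}\Big).$$

Finally, $A_{4\lambda}x=b_1+r_1+b_2+r_2=b_1-\zeta+r_2$, so

$$A_{4\lambda}(x-w^*)=3\xi-\zeta+r_2.$$

We have $A_\lambda x-b=A_\lambda(x-w^*)$, and $\|A_\lambda z\|\le\|A_{4\lambda}z\|$ for all $z$. Therefore

$$[A_\lambda x-b]_p\le\frac4{160}+\frac1{32}\Big(\frac5{32}+\frac1{160}\Big)<\frac1{32}.\qquad\blacksquare$$

### A.4 Combining the epochs

**Lemma A.3.** *Let $\theta^+=\theta-\mathrm{Solve}(f'(\theta),\lambda,p)$. Then*

$$M_p(\|f'(\theta^+)\|^2)\le\Big(\frac{33}{32}\Big)^22\lambda\Delta(\theta),\qquad M_p(\Delta(\theta^+))\le\Big(\frac{33}{32}\Big)^2\Delta(\theta).$$

*Proof.* Put $g=f'(\theta)$ and $r=A_\lambda(\theta-\theta^+)-g$. Then

$$f'(\theta^+)=\lambda A_\lambda^{-1}g-HA_\lambda^{-1}r.$$

It follows that

$$\|f'(\theta^+)\|\le|g|_\lambda+\|r\|,\qquad\|f'(\theta^+)\|_{H^{-1}}\le\|g\|_{H^{-1}}+\frac{\|r\|}{\sqrt\lambda}.$$

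Both claims now follow from $[r]_p\le|g|_\lambda/32$ and $|g|_\lambda^2\le\lambda\|g\|_{H^{-1}}^2=2\lambda\Delta(\theta)$. $\blacksquare$

*Proof of Theorem 2.1.* With $\lambda=C_0pL/m$, each epoch uses one full gradient and, by Lemma A.2, at most $m$ stochastic gradients. Since $\Delta(\theta^+)\le\|f'(\theta^+)\|^2/(2\mu)$, Lemma A.3 gives

$$E\big(\Delta(\theta^+)^p\mid\text{earlier epochs}\big)\le\Big(\frac{2\lambda}\mu\Big)^p\Delta(\theta)^p.$$

As $2\lambda/\mu=Cp\kappa/m$, induction on $l$ proves the theorem. $\blacksquare$

## Appendix B. Proof of Theorem 2.2

### B.1 Accepted steps

For a state of Algorithm 3, let $S$ be as in step 3 and define

$$z=v+\tau(\theta-\theta^*),\qquad V=\Delta(\theta)+\frac\lambda2\|z\|^2,\qquad\Phi=V+\frac S{16}.$$

A superscript $+$ denotes the same quantities at the trial state. Recall that $\tau\le c_0<1/2$ and $\lambda\tau^2=\mu$.

**Lemma B.1.** *If the trial state is accepted, then $(1+\tau)\Phi^+\le\Phi$.*

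*Proof.* The definition of $v^+$ gives $z^+-z=-\tau v^+-g^+/\lambda$. Also $\langle g^+,\theta^+-\theta^*\rangle=2\Delta(\theta^+)$. Hence

$$\begin{aligned}\frac\lambda2\big(\|z^+\|^2-\|z\|^2\big)&=\lambda\langle z^+,z^+-z\rangle-\frac\lambda2\|z^+-z\|^2\\&=-\lambda\tau\langle z^+,v^+\rangle-\langle g^+,v^+\rangle-2\tau\Delta(\theta^+)-\frac{\|g^++\lambda\tau v^+\|^2}{2\lambda}.\end{aligned}$$

By polarization and A1,

$$\begin{aligned}\lambda\langle z^+,v^+\rangle&=\frac\lambda2\|z^+\|^2+\frac\lambda2\|v^+\|^2-\frac\mu2\|\theta^+-\theta^*\|^2\\&\ge\frac\lambda2\|z^+\|^2+\frac\lambda2\|v^+\|^2-\Delta(\theta^+).\end{aligned}$$

Since $f$ is quadratic, $\Delta(\theta^+)-\Delta(\theta)=\langle g^+,u^+\rangle-\|u^+\|_H^2/2$. Combining these relations,

$$(1+\tau)V^+\le V+\langle g^+,u^+-v^+\rangle-\frac12\|u^+\|_H^2-\frac{\|g^++\lambda\tau v^+\|^2+\lambda^2\tau\|v^+\|^2}{2\lambda}.$$

The last numerator is at least $\|g^+\|^2/2$, because $\tau^2\le\tau$. Moreover,

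$$\langle g^+,u^+-v^+\rangle\le\frac{\|g^+\|^2}{8\lambda}+2\lambda\|u^+-v^+\|^2.$$

Therefore

$$(1+\tau)V^++\frac{S^+}8\le V+\frac{17}8\lambda\|u^+-v^+\|^2.$$

The left-hand side is at least $(1+\tau)\Phi^+$. On acceptance, the right-hand side is at most $V+S/16=\Phi$. $\blacksquare$

### B.2 Rejected steps

**Lemma B.2.** *Given the past, a trial state is rejected with probability at most $e^{-2q}$.*

*Proof.* Put $\lambda'=(1+2\tau)\lambda$, and let $x$ be the output of $\text{Solve}(b,\lambda',q)$. Substituting the definitions of $v^+$, $u^+$ and $b$ gives

$$(1+\tau)\lambda(u^+-v^+)=A_{\lambda'}u^+-\lambda v+g=A_{\lambda'}x-b.$$

So rejection implies that $\|A_{\lambda'}x-b\|^2>\lambda S/34$. By (A.2),

$$|b|_{\lambda'}\le\lambda\|v-u\|+\|g\|+\sqrt\lambda\,\|u\|_H\le\sqrt{3\lambda S}.$$

If $S=0$, then $b=x=0$ and the state is accepted. Otherwise, Lemma A.2 and Markov's inequality bound the probability of rejection by $(102/1024)^q\le e^{-2q}$. $\blacksquare$

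### B.3 Combining the two cases

If $l\tau<1$, the theorem holds because $3e^{-1/4}>1$. Assume that $l\tau\ge1$, which implies $l>2$.

*Cost.* Step 2 uses two full gradients, and each repetition of step 3 uses one. If $\gamma=\kappa^{-1/2}$, then $\lambda=CL\ge64L$, and no stochastic gradient is used.

Otherwise, $\gamma^2\le m/\kappa$ and $\gamma^3\le m/(p\kappa)$, so

$$\frac{C_0qL}\lambda=C_0\kappa\max(\tau^2,p\tau^3)\le C_0c_0^2m=\frac m2.$$

Thus step 3 uses at most $lm/2$ stochastic gradients in total. Since $p\le lp\tau\le lq$, step 2 uses at most $C_0pL/\lambda\le lm/2$.

*Error.* Let $\Delta_0$ be the error of the input. After step 2, we have $\Phi\le2\Delta(\theta)+\|g\|^2/(16\lambda)$. By Lemma A.3,

$$M_p(\Phi)\le\Big(\frac{33}{32}\Big)^2\frac{17}8\Delta_0\le2.3\,\Delta_0.$$

Put $t=p\tau/2$, so that $t\le q/2$. By Lemma B.1, an accepted step multiplies $\Phi^p$ by at most $(1+\tau)^{-p}\le e^{-t}$. A rejected step leaves $\Phi^p$ unchanged. By Lemma B.2, each repetition of step 3 multiplies $\Phi^p$, in conditional expectation, by at most

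$$e^{-t}+e^{-2q}(1-e^{-t})\le e^{-t}\big(1+te^{t-2q}\big)\le e^{-t}\Big(1+\frac t2\Big)\le e^{-p\tau/4}.$$

Since $\Delta(\theta)\le\Phi$, we conclude that

$$M_p(\Delta(\hat\theta))\le2.3\,e^{-(l-2)\tau/4}\Delta_0\le3e^{-l\tau/4}\Delta_0.\qquad\blacksquare$$

## Appendix C. Proof of Theorem 2.3

### C.1 Exact products

The next lemma is a version of the known matrix-vector lower bounds cited in Section 1.1. Its random rotation argument follows the idea of Chewi et al. (2023). Let $T_r$ be the Chebyshev polynomial of degree $r$.

**Lemma C.1.** *Let $r\ge1$, $\sigma>0$ and $T=T_r(1+2/\sigma)$. There is a distribution on pairs $(H,c)$, with $\mu I\preceq H\preceq(1+\sigma)\mu I$ and $\Delta(0)=1/2$, that has the following property. Any deterministic algorithm that receives $c$ and makes at most $r-1$ products with $H$ satisfies*

$$\Pr\Big(\Delta(\hat\theta)\ge\frac{\Delta(0)}{2T^2}\Big)\ge\frac12.$$

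*Proof.* Transplant $T_r$ to the interval $[\mu,(1+\sigma)\mu]$. Let $\lambda_0<\dots<\lambda_r$ be the points where it equals $\pm1$, and let $\ell_0,\dots,\ell_r$ be their Lagrange basis. The signs of the $\ell_i(0)$ alternate, as do the values of the Chebyshev polynomial. Interpolating that polynomial therefore gives $\sum_i|\ell_i(0)|=T$.

Put $w_i=|\ell_i(0)|/T$. If $P$ has degree at most $r$ and $P(0)=1$, then $1\le T\sum_iw_i|P(\lambda_i)|$. By the Cauchy–Schwarz inequality,

$$\sum_iw_iP(\lambda_i)^2\ge T^{-2}.\tag{C.1}$$

*The instance.* Let $\mathbb R^d$ be the orthogonal sum of subspaces $E_0,\dots,E_r$, each of dimension $D=4r(r+1)$. Let $\tilde H$ act as $\lambda_iI$ on $E_i$. Choose $a_i\in E_i$ with $\lambda_i\|a_i\|^2=w_i$, and put $a=\sum_ia_i$ and $\tilde c=\tilde Ha$. For a uniformly random orthogonal matrix $U$, set

$$H=U\tilde HU^T,\qquad c=U\tilde c.$$

Then $\theta^*=Ua$ and $2\Delta(0)=1$.

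*Revealing the rotation.* Pad the algorithm with zero queries if necessary. Let $x_1,\dots,x_{r-1}$ be its queries, and let $x_r=\hat\theta$. Define

$$y_t=U^Tx_t,\qquad V_0=\operatorname{span}(\tilde c),\qquad V_t=V_{t-1}+\operatorname{span}(y_t,\tilde Hy_t).$$

We construct independent standard Gaussian vectors $z_1,\dots,z_r$ such that $y_t\in V_{t-1}+\operatorname{span}(z_t)$.

Let $\mathcal F_t$ be generated by $y_1,z_1,\dots,y_t,z_t$ and the restriction of $U$ to $V_t$. We maintain the following invariant: given $\mathcal F_t$, the matrix $U$ is uniform among the orthogonal maps with that restriction. This holds for $t=0$.

The vector $c$ and the first $t$ answers are $\mathcal F_t$-measurable, and hence so is $x_{t+1}$. If $x_{t+1}\in UV_t$, draw $z_{t+1}$ independently of everything else. Otherwise, given $\mathcal F_t$, the component of $y_{t+1}$ orthogonal to $V_t$ has a uniform direction in $V_t^\perp$. To obtain $z_{t+1}$, multiply this direction by an independent chi variable with $\dim V_t^\perp$ degrees of freedom, and add an independent standard Gaussian vector of $V_t$.

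In both cases, $z_{t+1}$ is standard Gaussian and independent of $\mathcal F_t$. Passing to $\mathcal F_{t+1}$ reveals the preimage under $U$ of the known vector $x_{t+1}$, then the image of the known vector $\tilde Hy_{t+1}$, and some independent variables. Each of these operations preserves the invariant.

*The error.* Let $Z_i$ be the span of the projections of $z_1,\dots,z_r$ on $E_i$, and put $Z=\bigoplus_iZ_i$. The space $Z$ contains every $z_t$ and is invariant under $\tilde H$. By induction,

$$V_t\subseteq\operatorname{span}(\tilde c,\tilde H\tilde c,\dots,\tilde H^t\tilde c)+Z.$$

Since $y_r\in V_{r-1}+Z$, we have $a-y_r\in P(\tilde H)a+Z$ for some polynomial $P$ of degree at most $r$ with $P(0)=1$. Hence

$$2\Delta(\hat\theta)\ge\sum_i\lambda_iP(\lambda_i)^2\operatorname{dist}(a_i,Z_i)^2.$$

Each $Z_i$ is a uniform $r$-dimensional subspace of $E_i$, so the squared norm of the projection of $a_i$ on $Z_i$ has mean $(r/D)\|a_i\|^2$. By Markov's inequality and a union bound, $\operatorname{dist}(a_i,Z_i)^2\ge\|a_i\|^2/2$ for all $i$ with probability at least $1-2r(r+1)/D=1/2$. On this event, (C.1) gives the claim. $\blacksquare$

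### C.2 Rare informative samples

**Lemma C.2.** *Let $\kappa\ge4$ and $\beta\in(0,1/2]$, and let $j\ge0$ be an integer. Let $J$ be binomial with parameters $lm$ and $\beta$. For every $(l,m)$-algorithm, there is an instance of the kind described in Theorem 2.3 such that*

$$\Pr\Big(\frac{\Delta(\hat\theta)}{\Delta(0)}\ge\frac12\Big(1+\frac9{\sqrt{\beta\kappa}}\Big)^{-2(l+j)}\Big)\ge\frac12\Pr(J\le j).$$

*Proof.* Put $y=\beta\kappa/2$ and $\sigma=\max(y,\sqrt y)$. Draw $(H,c)$ from Lemma C.1 with $r=l+j$. For independent Bernoulli variables $B_k$ of mean $\beta$, set

$$Q_k=\mu I+\frac{B_k}\beta(H-\mu I).$$

For each fixed $H$, these matrices are positive semidefinite and have mean $H$.

Each eigenvalue of $H$ has the form $\mu(1+x)$ with $0\le x\le\sigma$. The choice of $\sigma$ ensures that $1+x\le\kappa/2$ and $x^2\le y(1+x)$. The corresponding eigenvalue of $E(Q_k^2)$ is at most

$$\mu^2\big((1+x)^2+x^2/\beta\big)\le\mu^2\kappa(1+x).$$

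Thus A2 holds.

Next,

$$T_r(1+2/\sigma)\le\Big(1+\frac4\sigma+\frac2{\sqrt\sigma}\Big)^r\le\Big(1+\frac6{\sqrt y}\Big)^r\le\Big(1+\frac9{\sqrt{\beta\kappa}}\Big)^r.$$

Condition on the $B_k$ and on the internal randomness of the algorithm. A product with $Q_k$ can be simulated without $H$ if $B_k=0$, and with one product with $H$ if $B_k=1$. When $\sum_{k<lm}B_k\le j$, the algorithm therefore makes at most $r-1$ products with $H$, and Lemma C.1 applies. The claimed inequality thus holds on average over $(H,c)$, and hence for some fixed pair. $\blacksquare$

### C.3 Choosing the parameters

We apply Lemma C.2, using the bound $\Pr(J=0)\ge e^{-2\beta lm}$.

Suppose first that $m\ge p\kappa$. Take $\beta=p/(2m)$ and $j=0$. Since $\beta\kappa\le1$, we have $1+9/\sqrt{\beta\kappa}\le10/\sqrt{\beta\kappa}$. With probability at least $e^{-pl}/2$, the relative error is at least $\frac12(p\kappa/(200m))^l$. Its $L^p$ norm is therefore at least

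$$\frac14\Big(\frac{p\kappa}{200\,e\,m}\Big)^l\ge\Big(\frac{p\kappa}{2200\,m}\Big)^l.$$

Suppose now that $m\le p\kappa$. Take $\beta=1/(2\kappa\gamma^2)$, which is at most $1/2$. Then $1+9/\sqrt{\beta\kappa}\le e^{13\gamma}$. By (2.1), at least one of the following cases occurs.

- If $\gamma^2\ge m/\kappa$, then $E(J)\le l/2$. Taking $j=l$, the relative error is at least $e^{-52\gamma l}/2$ with probability at least $1/4$.
- If $\gamma^3\ge m/(p\kappa)$, then $2\beta m\le p\gamma$. Taking $j=0$, the relative error is at least $e^{-26\gamma l}/2$ with probability at least $e^{-p\gamma l}/2$.

In both cases, the $L^p$ norm of the relative error is at least $e^{-52\gamma l}/8$. $\blacksquare$

## Appendix D. Proof of Corollary 2.1

Put $a=\log(1/\epsilon)$ and $a'=\log(1/\delta)$, so that $p=1+a'/a$. Define $\gamma$ by (2.1) with $m=n$, and let

$$\Gamma=\gamma+\max\Big(0,\log\frac n{p\kappa}\Big).$$

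It suffices to show that $N_{\epsilon,\delta}=\Theta(n+na/\Gamma)$. Indeed, if $n\ge p\kappa$, then $\gamma=1$, and this is the first formula. If $n\le p\kappa$, then

$$\frac{na}\Gamma=a\min\big\{n\sqrt\kappa,\ \max\big(\sqrt{n\kappa},(n^2\kappa p)^{1/3}\big)\big\}\ge n.$$

When $a'>a$, we have $p=\Theta(a'/a)$, which gives the second formula. When $a'\le a$, we have $p\le2$ and $n\le2\kappa$, and both expressions are of order $a\sqrt{n\kappa}$.

*Upper bound.* Use Theorem 2.1 if $n\ge C^2p\kappa$, and Theorem 2.2 otherwise. In either case,

$$M_p(\Delta(\hat\theta))\le3e^{-c_1\Gamma l}\Delta(0)$$

for an absolute constant $c_1>0$. For $l=\lceil3a/(c_1\Gamma)\rceil$, this is at most $\epsilon^2\Delta(0)$. By Markov's inequality,

$$\Pr\big(\Delta(\hat\theta)>\epsilon\Delta(0)\big)\le\epsilon^p\le\delta.$$

The cost is at most $2nl=O(n+na/\Gamma)$.

*Lower bound.* Consider a successful algorithm of cost $N$. Its first full gradient gives $N\ge n$, and it is an $(l,n)$-algorithm with $l=\lceil N/n\rceil\le2N/n$. We show that $\Gamma l=\Omega(a)$.

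Suppose that $a'\le a$. Apply Lemma C.2 with $\beta=1/(2n)$ and $j=l$. With probability at least $1/4>\delta$, the relative error is at least $\frac12(1+13\sqrt{n/\kappa})^{-4l}$. Hence

$$a-\log2\le4l\log\big(1+13\sqrt{n/\kappa}\big).$$

Since $p\le2$, the right-hand side is $O(\Gamma l)$. Since $a\ge\log8$, the claim follows.

Suppose that $a'>a$. In every case of Section C.3, the relative error is at least $e^{-52\Gamma l}/2$ with probability at least $e^{-p\Gamma l}/4$. So either $\epsilon\ge e^{-52\Gamma l}/2$ or $\delta\ge e^{-p\Gamma l}/4$. The first alternative gives $\Gamma l=\Omega(a)$. The second gives $p\Gamma l\ge a'-\log4\ge a'/3$. As $p\le2a'/a$, this implies $\Gamma l\ge a/6$. $\blacksquare$
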